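# Entropy-Violating Limits of the Nonlinear Parareal Method for Flows with Shocks, and a Limiter for Convex Fluxes

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let the state of an optimal control problem be the entropy solution of

$$y_t+f(y)_x=0\quad\text{in }(0,T)\times\mathbb R,\qquad y(0,\cdot)=v_0, \tag{1}$$

with the initial data as control. In the generalized SQP-method of Ulbrich [24], each control step is followed by a few iterations of the nonlinear parareal scheme [15], started from the previous state. Since this needs no linearization, flows with shocks are singled out in [24] as a promising application. The previous state, however, contains the previous shocks. We ask what becomes of a shock that the control step has removed. Does a fixed number of parareal iterations still approximate the entropy solution when the number $N$ of time domains grows?

We study this question for BV data and fluxes with $0<a\le f'\le L$ on $\mathbb R$ and bounded $f''$. The fine propagator is exact, the coarse propagator is a backward Euler step, and space is not discretized. Each propagator by itself produces the entropy solution. For their parareal combination we prove the following.

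- Every iterate is $L^2$-stable uniformly in $N$, and all its limits as $N\to\infty$ are weak solutions (Theorem 3).
- Let $f''>0$, and let a straight shock of the old state be a characteristic of the new one. This can happen after an arbitrarily small control step. Then the first iterate tends to the entropy solution, but **every limit of the second violates the entropy condition**. Of any two consecutive iterates at least one has an error bounded below independently of $N$. These errors are not $O(k^{-16})$ in the iteration index $k$, so they do not decay geometrically (Theorem 7).
- For a class of double-well fluxes the standard coarse initialization fails as well. The first correction turns a convergent approximation into one with wrong limits (Theorem 12).
- For $f''>0$, a one-sided limiter makes every iterate converge to the entropy solution from every BV-bounded initial guess. It preserves finite termination (Theorem 5).

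The nonlinear convergence results of Bal [1] and Gander and Hairer [7] require smoothness that fails at shocks. Recent results for rough data concern semilinear parabolic [13] and Schrödinger equations [14]. Slow convergence and transient growth for hyperbolic problems were analyzed in [8, 20]. Dai and Maday [5] traced such instabilities to a lack of regularity and stabilized the scheme by projections. Time-parallel solvers for nonlinear conservation laws were developed and tested in [6, 10, 11, 19]. I know of no earlier analysis of the limit $N\to\infty$ of parareal iterates past shock formation.

The failure found here is a loss of consistency. It cannot occur for linear advection, whose weak solutions are unique. Wrong limits of sequential non-monotone schemes are classical [9, 12], and our limiter borrows the idea of restricting antidiffusion from [2, 16].

Section 2 describes the method and section 3 proves its stability. Section 4 introduces the limiter. Sections 5 and 6 treat the start from the old state and from the coarse solution.

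## 2 Parareal time-domain decomposition of a conservation law

### 2.1 The method and basic assumptions

Set $h=T/N$ and $T_n=nh$. Let $S_t$ be the entropy semigroup of (1). The fine propagator is $F=S_h$. The coarse propagator $z=Gv$ is the bounded solution of

$$z+hf(z)_x=v. \tag{2}$$

**Algorithm 2.1. Parareal method.** Choose $y_0^n$, $0\le n<N$. For $k=0,1,\dots$ set $y_{k+1}^0=v_0$ and

$$y_{k+1}^{n+1}=Gy_{k+1}^n+Fy_k^n-Gy_k^n,\qquad 0\le n<N.$$

The *cold start* is $y_0^n=0$; then $y_1$ is the coarse solution. The *warm start* is $y_0^n=\bar y(T_n)$, where $\bar y$ is the entropy solution for an old control $\bar v_0$.

**Assumption 1.**

- $f\in C^2(\mathbb R)$, $f(0)=0$, $f''$ is bounded, and $0<a\le f'\le L$.
- The data $v_0$ and all $y_0^n$ satisfy $\|v\|_\infty+\mathrm{TV}(v)\le M$.

A flux with positive speeds on the range of the data can be modified outside this range to satisfy the assumption, without changing the entropy solution. Constants $C$ are independent of $N$ and $k$, while $C_k$ may depend on $k$.

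We use the standard properties of $S_t$ and $G$ [3, 4]. They are order preserving, translation invariant $L^1$-contractions that enlarge neither the range nor the total variation. Moreover, $\|S_tv-v\|_1\le Lt\,\mathrm{TV}(v)$ and $\|Gv-v\|_1\le Lh\,\mathrm{TV}(v)$. By (2), $z=Gv$ is Lipschitz with

$$h|z_x|\le |v-z|/a. \tag{3}$$

### 2.2 Formulation for primitives

For $V'=v\in BV$ define

$$S_tV=V-\int_0^tf(S_\tau v)\,d\tau,\qquad GV=V-hf(Gv).$$

The correction is the derivative of

$$\Phi(v)=FV-GV=hf(Gv)-\int_0^hf(S_tv)\,dt, \tag{4}$$

which vanishes at $\pm\infty$. Fix a primitive $V_0$ of $v_0$, and put $Y(t)=S_tV_0$ and $\Phi_k^n=\Phi(y_k^n)$. Then

$$Y_{k+1}^0=V_0,\qquad Y_{k+1}^{n+1}=GY_{k+1}^n+\Phi_k^n \tag{5}$$

defines primitives of the iterates. The difference $Y_k^n-Y(T_n)$ vanishes at $\pm\infty$.

**Lemma 1.** *If $Z,\tilde Z$ are Lipschitz and $Z+hf(Z')\le\tilde Z+hf(\tilde Z')$ a.e., then $Z\le\tilde Z$. Hence $G$ acts on primitives as an order preserving contraction in the maximum norm.*

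*Proof.* Wherever $U=Z-\tilde Z$ is positive we have $U'\le-U/(hL)$. If $U$ were positive at one point, it would grow exponentially as $x\to-\infty$, which is impossible. The contraction property follows because $G$ commutes with the addition of constants. □

### 2.3 Convex fluxes

For $f''>0$ let $f^*$ be the Legendre transform. We use the Hopf–Lax formula and Oleinik's inequality [4, Ch. 11],

$$S_tV(x)=\min_{\beta\in f'(\mathbb R)}\{V(x-\beta t)+tf^*(\beta)\},\qquad \partial_xf'(S_tv)\le 1/t. \tag{6}$$

Put $\pi_n(t)=t^{n-1}e^{-t}/(n-1)!$ and $P_\beta V(x)=\int_0^\infty e^{-t}V(x-\beta ht)\,dt$.

**Lemma 2.** *Let $f''>0$ and $V'=v\in BV$.*

(a) $G^nV\ge\bar V_n:=\int_0^\infty\pi_n(t)S_{ht}V\,dt$ *for* $n\ge1$.

(b) $GV\le P_\beta V+hf^*(\beta)$ *for* $\beta\in f'(\mathbb R)$.

(c) *If $v_x\le\sigma$ with $\sigma\ge0$, then* $\Phi(v)\ge-\frac12\sigma L^2h^2$.

*Proof.* (a) Set $\bar V_0=V$. Integration by parts and Jensen's inequality give

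$$\bar V_n-\bar V_{n+1}=h\int_0^\infty\pi_{n+1}(t)f(S_{ht}v)\,dt\ge hf(\bar V_{n+1}').$$

Thus $\bar V_{n+1}\le G\bar V_n$ by Lemma 1.

(b) The function $Z=GV$ satisfies $Z+h\beta Z'\le V+hf^*(\beta)$. Apply Lemma 1 with a linear flux.

(c) Let $\beta$ be the minimizer in (6) for $FV(x)$, and put $\xi=x-\beta h$. For some $p$ we have $V(\xi+r)\le V(\xi)+pr+\sigma r^2/2$ for all $r$. Averaging gives $P_\beta V(x)\le V(\xi)+\sigma\beta^2h^2/2$. Now use (b). □

## 3 Stability and convergence to weak solutions

Put $d(v)=\|v-Gv\|_2$ and $d_k^n=d(y_k^n)$. Let $y_{k,h}$ equal $y_k^n$ on $[T_n,T_{n+1})$.

**Theorem 3.** *Let Assumption 1 hold and let $k\ge1$.*

(a) *With $C_k$ depending only on $k,a,L,T,M$,*

$$\max_n\|y_k^n-v_0\|_2^2+\sum_{n<N}(d_k^n)^2+\max_n\|Y_k^n-V_0\|_\infty\le C_k. \tag{7}$$

(b) *Every sequence $N\to\infty$ has a subsequence along which $y_{k,h}$ converges weakly in $L^2_{loc}$ to a weak solution $\hat y$ of (1), and $Y_k^N\to V_0-\int_0^Tf(\hat y)\,dt$ locally uniformly. If $f$ is affine on no interval, then $y_{k,h}\to\hat y$ in $L^1_{loc}$.*

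The proof rests on the fact that the dissipation of the coarse step controls the correction.

**Lemma 4.** *For $v\in BV$ we have* $\|\Phi(v)_x\|_2+h^{-1}\|\Phi(v)\|_2+h^{-1/2}\|\Phi(v)\|_\infty\le Cd(v)$.

*Proof.* Let $z=Gv$. Let $I$ be an interval of length $Lh$, let $I^*$ be its union with its left neighbor of the same length, and let $c$ be a value of $z$ on $I$. By (3),

$$\|z-c\|_{L^2(I^*)}\le(2L/a)\|v-z\|_{L^2(I^*)}.$$

The entropy inequality for $(y-c)^2$ gives $\|S_tv-c\|_{L^2(I)}\le\|v-c\|_{L^2(I^*)}$ for $t\le h$. Summing squares over a partition of $\mathbb R$ yields $\|S_tv-z\|_2\le Cd(v)$. The first two bounds follow from (4), and the third from $\|\Phi\|_\infty^2\le\|\Phi\|_2\|\Phi_x\|_2$. □

*Proof (of Theorem 3).* (a) Let $\psi$ be a fixed mollification of $v_0$, so that $\|v_0-\psi\|_2+\|\psi'\|_2\le C$. Abbreviate $y=y_{k+1}^n$, $z=Gy$, $d=d_{k+1}^n$ and $E^n=\|y-\psi\|_2^2$. Testing (2) with $z-\psi$ gives

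$$\|z-\psi\|_2^2+d^2=E^n-2h\int\psi'\,(f(z)-f(\psi))\,dx\le E^n+Ch\big(\sqrt{E^n}+d\big).$$

By (3) and Lemma 4,

$$E^{n+1}=\|z-\psi\|_2^2-2\int(z_x-\psi')\Phi_k^n\,dx+\|(\Phi_k^n)_x\|_2^2\le\|z-\psi\|_2^2+C(d+h)d_k^n+C(d_k^n)^2.$$

Therefore

$$E^{n+1}+\tfrac12(d_{k+1}^n)^2\le(1+h)E^n+Ch+C(d_k^n)^2.$$

Since $(d_0^n)^2\le2LM^2h$, Gronwall's lemma and induction on $k$ bound the first two terms of (7). For the third, (5) and Lemmas 1 and 4 give

$$\|Y_k^n-V_0\|_\infty\le LMT+Ch^{1/2}\sum_jd_{k-1}^j\le C_k.$$

(b) We use compensated compactness as in [21, 23]. Write $y^n=y_k^n$, $z^n=Gy^n$ and $\Phi^n=\Phi_{k-1}^n$. Let $z_h$ be the piecewise constant interpolant of $z^n$. Then $z_h-y_{k,h}\to0$ in $L^2$ by (7).

Let $\eta$ be bounded together with two derivatives, and let $q'=\eta'f'$ with $q$ bounded. From $y^{n+1}-y^n=-hf(z^n)_x+\Phi^n_x$ we obtain

$$\eta(y^{n+1})-\eta(y^n)+hq(z^n)_x=(\eta'(z^n)\Phi^n)_x-\eta''(z^n)z^n_x\Phi^n+r^n,$$

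where $|r^n|\le C(|\Phi_x^n|^2+|y^n-z^n|^2)$. Divide by $h$ and regard the terms as functions of $(t,x)$. By (3), (7) and Lemma 4, the first term on the right tends to zero in $H^{-1}$, and the others are bounded in $L^1$.

The piecewise linear interpolant of $\eta(y^n)$ differs from $\eta(z_h)$ by $o(1)$ in $L^2$. By Murat's lemma [18], $\eta(z_h)_t+q(z_h)_x$ is therefore precompact in $H^{-1}_{loc}$.

Define $\eta_i'(r)=f'(r)^i/(1+r^2)$ for $i=0,1,2$. The div-curl lemma for the pairs $(\eta_0,\eta_1)$ and $(\eta_1,\eta_2)$ shows that the Young measure $\nu$ of a subsequence satisfies, at almost every point,

$$\iint\Big[(\eta_0(r)-\eta_0(r'))(\eta_2(r)-\eta_2(r'))-(\eta_1(r)-\eta_1(r'))^2\Big]d\nu(r)\,d\nu(r')=0.$$

By Cauchy–Schwarz the integrand is positive unless $f'$ is constant between $r$ and $r'$. Thus $f$ is affine on the convex hull of the support of $\nu$. Since $f$ has linear growth, $f(z_h)\rightharpoonup f(\hat y)$ for the weak limit $\hat y$. If $f$ is affine on no interval, $\nu$ is a Dirac measure and the convergence is strong.

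Since $\sum_n\|\Phi^n\|_2\le C_kh^{1/2}$, we can pass to the limit in the scheme and in $Y_k^N=V_0-\int_0^Tf(z_h)\,dt+\sum_n\Phi^n$. The latter convergence is locally uniform because, by (7),

$$|Y_k^n(x)-Y_k^n(x')|\le M|x-x'|+C_k|x-x'|^{1/2}. \tag{8}$$

□

## 4 A limited parareal method

Let $f''>0$ and $\alpha=\min_{|y|\le M}f''(y)$. Fix $\Theta\ge\max\{2LM,L^2/\alpha\}$ and set $\theta_n=\Theta h/(n+1)$.

**Algorithm 4.1. Limited parareal method.** Proceed as in Algorithm 2.1, with the update

$$y_{k+1}^{n+1}=Gy_{k+1}^n+\partial_x\max\Big\{\int_{-\infty}^x(Fy_k^n-Gy_k^n)\,dx',\ -\theta_n\Big\}.$$

The additional work is parallel in $n$. The iterates remain in BV, because differences of convex Lipschitz functions are closed under maxima.

**Theorem 5.** *Let Assumption 1 hold with $f''>0$. The iterates of Algorithm 4.1 satisfy $y_k^n=y(T_n)$ for $n<k$. For every fixed $k\ge1$,*

$$\max_n\|Y_k^n-Y(T_n)\|_\infty\le C_kh^{1/4},\qquad y_{k,h}\to y\ \text{ in }L^1_{loc}\text{ as }N\to\infty.$$

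*Proof.* We have $\Phi(y(T_n))\ge-\theta_n$. This follows from (4) for $n=0$, and from (6) and Lemma 2(c) for $n\ge1$. So the limiter is inactive on the exact solution, and the first claim follows by induction.

Let $\Phi^n$ now denote the limited correction used to compute $y_k$. It still satisfies the bounds of Lemma 4, so Theorem 3 remains valid. Lemmas 1 and 2(a) give

$$Y_k^n\ge G^nV_0-\sum_{j<n}\theta_j\ge Y(T_n)-LMh\sqrt n-\Theta h(1+\log N).$$

For the upper bound, fix $(T_n,x)$ and let $\beta$ be the minimizer in (6). By Lemma 2(b),

$$Y_k^n(x)\le P_\beta^nV_0(x)+T_nf^*(\beta)+\sum_{j=0}^{n-1}P_\beta^j\Phi^{n-1-j}(x).$$

The first two terms sum to at most $Y(T_n,x)+LMh\sqrt n$. The term $j=0$ is at most $C_kh^{1/2}$. For $j\ge1$ we have $\pi_j\le j^{-1/2}$, so the kernel of $P_\beta^j$ has squared $L^2$-norm at most $1/(ah\sqrt j)$. The remaining sum is thus bounded by

$$\Big(\frac{2\sqrt N}{ah}\Big)^{1/2}\Big(\sum_j\|\Phi^j\|_2^2\Big)^{1/2}\le C_kh^{1/4}.$$

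This identifies the limit in Theorem 3(b). □

By Lemma 2(c), the limiter does not alter iterates with $\partial_xy_k^n\le2\Theta/(L^2T)$. It is also inactive in the following cases.

**Corollary 6.** *Let Assumption 1 hold with $f''>0$. The error bound and the convergence in Theorem 5 hold for Algorithm 2.1 with the warm start and $k=1$, and with the cold start and $k=1,2$.*

*Proof.* The old state obeys Oleinik's inequality, so the first case is clear. For the cold start it suffices to prove $(G^nv_0)_x\le\sigma_n:=\max\{2M/a,2/\alpha\}/T_n$ and to take $\Theta$ large.

For $n=1$ this is (3). If it holds for $v=G^nv_0$, then $z=Gv$ and $p=z_x$ satisfy

$$hf'(z)p_x\le\sigma_n-p-h\alpha p^2.$$

Since $\sigma_{n+1}+h\alpha\sigma_{n+1}^2\ge\sigma_n$, a value $p>\sigma_{n+1}$ would force $p\to\infty$ as $x\to-\infty$. This contradicts (3). □

## 5 The warm start after a control step

### 5.1 Main result

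We return to Algorithm 2.1.

**Assumption 2.** *We have $f''>0$, the warm start is used, and for some $s$ and $J>0$ the old state satisfies*

$$\bar y(t,st-)-\bar y(t,st+)\ge J\qquad\text{for }0<t\le T.$$

By the Rankine–Hugoniot condition there is $b\in[-M,M]$ with $f'(b)=s$. For the new state $y$ define

$$\gamma=V_0(0)+Tf^*(s)-Y(T,sT)=\int_0^T\big[f(y)-f(b)-s(y-b)\big](t,st-)\,dt\ \ge0.$$

Thus $\gamma=0$ exactly when the old shock line is a characteristic of the new state. We measure the misplaced mass and the constraint residual by

$$e_k=\int_{-\infty}^{sT}(y(T)-y_k^N)\,dx=Y(T,sT)-Y_k^N(sT),\qquad r_k=\sum_{n<N}\|y_k^{n+1}-Fy_k^n\|_1.$$

Note that $|e_k|\le\frac12\|y_k^N-y(T)\|_1$.

**Theorem 7.** *Let Assumptions 1 and 2 hold.*

(a) *For every $k\ge1$ there is $c_k>0$, depending only on $k,f,s,T,M,J$, such that for all large $N$*

$$\max\{e_k,e_{k+1}\}\ge c_k-\gamma\qquad\text{and}\qquad r_k\ge c_k-\gamma.$$

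*If $\gamma<c_1$, then $y_{1,h}$ converges to the entropy solution, whereas every limit of $y_{2,h}$ is a weak solution that violates the entropy condition.*

(b) *For every $C_0>0$ there is $K$ such that $\max_{1\le k\le K}k^{16}(e_k+\gamma)>C_0$ for all large $N$.*

For $\gamma=0$, part (b) excludes every estimate $\|y_k^N-y(T)\|_1\le Cq^k+\omega_k(h)$ with $q<1$ and $\omega_k(0+)=0$.

**Example 1.** Let $v_0\equiv b$, and choose $y_r<b<y_l$ such that the chord of $f$ between them has slope $s=f'(b)$. Let $\bar v_0$ equal $y_l$ on $(-LT,0)$, $y_r$ on $(0,LT)$, and $b$ elsewhere. Then Assumption 2 holds and $\gamma=0$. The control step $v_0-\bar v_0$ can be made arbitrarily small in BV and in $L^1$, and the new solution is constant.

Since $\gamma$ is Lipschitz with respect to $v_0\in L^1$, each lower bound in (a) persists for nearby controls with the same bound $M$.

**Remark 1.** The following heuristic is not used in the proof. Near the old shock, backward Euler adds the viscosity $\varepsilon=hs^2/2$, so formally

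$$\partial_tY_{k+1}+f(\partial_xY_{k+1})=\varepsilon\,\partial_{xx}(Y_{k+1}-Y_k).$$

Hence $-\varepsilon\partial_xy_k$ acts as a potential in the action (6). The first iteration replaces the shock by a bump, whose potential has mean zero. In one dimension such a potential has a bound state [22]. Paths can therefore lower their action by following the old shock line, which creates an expansion shock.

### 5.2 A weighted balance law

Replace $y$ by $y-b$ and $f$ by $f(b+\cdot)-f(b)$. This changes neither $e_k$ nor $\gamma$. Now

$$f(y)=sy+H(y),\qquad H\ge0,\qquad H(0)=0,\qquad |H'|\le L. \tag{9}$$

We rescale in the moving frame:

$$w_k^n(x)=y_k^n(sT_n+hx),\qquad W_k^n(x)=h^{-1}Y_k^n(sT_n+hx).$$

From now on $F$ and $G$ denote the propagators with step $1$. With $z_k^n=Gw_k^n$ the scheme becomes

$$w_{k+1}^{n+1}=\big(z_{k+1}^n+Fw_k^n-z_k^n\big)(\cdot+s). \tag{10}$$

Let $\langle\cdot\rangle$ be the average over $0\le n<N$. By (3) and (7),

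$$\langle\|(z_k)_x\|_2^2\rangle\le C_k. \tag{11}$$

For $R\ge2L$ let $\chi(x)=1/\cosh(x/R)$ and $\Omega(x)=\int_0^s(s-r)\chi(x-r)\,dr$. Then $\int\chi=\pi R$, $|\chi'|\le\chi/R$ and $\Omega+R|\Omega'|\le C\chi$. Define

$$A(v)=\int_0^1\!\!\int\chi(x-st)H(S_tv)\,dx\,dt,\qquad B(v)=\int\chi H(Gv)\,dx,\qquad \Lambda(v)=-\int\Omega'\,Gv\,dx.$$

We write $A_k^n=A(w_k^n)$, and similarly for the other functionals.

**Lemma 8.** *For any flux satisfying Assumption 1 and (9), convex or not,*

$$\int\chi\,(W_{k+1}^n-W_{k+1}^{n+1})\,dx=B_{k+1}^n-\Lambda_{k+1}^n+A_k^n-B_k^n+\Lambda_k^n.$$

*The same holds for every translate of $\chi$.*

*Proof.* Let $V'=v$. The time derivative of $\int\chi(x-st)S_tV\,dx$ is $-\int\chi(x-st)H(S_tv)\,dx$. Hence

$$\int\chi\,\big((FV)(\cdot+s)-V\big)\,dx=-A(v).$$

The function $Z=GV$ satisfies $V=Z+sZ'+H(Gv)$, and Taylor's formula gives $\chi(\cdot-s)-\chi+s\chi'=\Omega''$. Hence

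$$\int\chi\,\big(Z(\cdot+s)-V\big)\,dx=\Lambda(v)-B(v).$$

Insert both identities into (5). □

For convex $f$, the function $H$ is itself an entropy. Let $q(y)=\int_0^yf'H'$, so that $0\le q\le LH$. Let $\mu=-H(S_tv)_t-q(S_tv)_x\ge0$ be the dissipation measure, and set

$$D(v)=\int_{[1/2,1]\times\mathbb R}\chi\,d\mu.$$

The next inequality gives the correction a definite sign.

**Lemma 9.** *Let $f''>0$ and $\rho=L/R$. Then $A(v)-(1-\rho)B(v)\ge D(v)/20$ for all $v\in BV$.*

*Proof.* Put $E(t)=\int\chi H(S_tv)\,dx$. By Lemma 2(a), $U=GV-\bar V_1\ge0$. Moreover,

$$U+sU'=\int_0^\infty e^{-t}H(S_tv)\,dt-H(Gv).$$

Multiply by $\chi$ and integrate. Since $\chi-s\chi'\ge0$, we obtain $B\le\int_0^\infty e^{-t}E(t)\,dt$.

The entropy balance shows that $\tilde E(t)=e^{-\rho t}E(t)$ is nonincreasing. It also shows that the measure $\nu=-d\tilde E$ satisfies $\nu([1/2,1])\ge e^{-1/2}D$. Using $\chi(x-st)\ge e^{-\rho t}\chi(x)$, we find

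$$A\ge\int_0^1\tilde E\,dt=\tilde E(0)-\int(1-t)_+\,d\nu,\qquad(1-\rho)B\le\tilde E(0)-\int e^{-(1-\rho)t}\,d\nu.$$

Finally, $e^{-t}-(1-t)_+$ is nonnegative, and it exceeds $1/10$ on $[1/2,1]$. □

We now average Lemma 8 over $n$. Put

$$\lambda_k=e_k+\gamma=V_0(0)-Y_k^N(sT),\qquad p_k=\frac1R\Big\langle\int\chi|z_k|\,dx\Big\rangle,\qquad \Delta_k=\langle A_k-(1-\rho)B_k\rangle\ge0.$$

The left side telescopes and is evaluated by (8). Since $|\langle\Lambda_k\rangle|+\rho\langle B_k\rangle\le Cp_k$, we obtain for $R\ge\max\{1,2L\}$

$$\langle B_{k+1}\rangle+\Delta_k\le\frac{\pi R}T\lambda_{k+1}+C(p_k+p_{k+1})+C_kR^2N^{-1/2}. \tag{12}$$

By convexity, $|y|\le\eta+CH(y)/\eta$ for $0<\eta\le1$. Hence

$$p_k\le\pi\eta+\frac{C\langle B_k\rangle}{\eta R}. \tag{13}$$

Choose $\eta$ as a large fixed multiple of $1/R$. Then there is $R_0\ge\max\{1,2L\}$ such that for $R\ge R_0$

$$\tfrac34\langle B_{k+1}\rangle+\Delta_k\le\tfrac14\langle B_k\rangle+\frac{\pi R}T\lambda_{k+1}+\frac CR+C_kR^2N^{-1/2}. \tag{14}$$

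We have $\langle B_0\rangle\le CR$, and $|\lambda_k|\le C_k$ by (7). Induction in (14) gives $\langle B_k\rangle\le C_kR$ for $N\ge R^6$. By (13) with $\eta=1$,

$$p_k\le C_k\qquad\text{for }R\ge R_0,\ N\ge R^6. \tag{15}$$

### 5.3 Persistence of the old shock

The coarse propagator produces only continuous functions. It therefore cannot cancel a jump, and the fine propagator weakens a jump only gradually.

**Lemma 10.** *Let $f''>0$. Let $v\in BV$ satisfy $|v|\le\bar m$ and $v_x\le\sigma\in(0,\infty]$ on $[-r,r]$, and let $\alpha\le f''\le\beta$ on $[-\bar m,\bar m]$.*

(a) *On $|x|\le r-L$ the derivative of $(Fv)(\cdot+s)$ is at most $1/(\sigma^{-1}+\alpha)$.*

(b) *Let $\sigma<\infty$, and let $v$ have a downward jump $J'$ at $x_0$ with $|x_0|\le r-L$. Then for $0<t\le1$ the solution $S_tv$ has a downward jump of at least $J'/(1+\beta\sigma)$ on a Lipschitz curve $x(t)$ with $|x(t)-st-x_0|\le L$. Its one-sided values there lie in $[-\bar m,\bar m]$.*

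*Proof.* Each one-sided value $p$ of $S_tv$ at $x$ corresponds to a minimizer in (6), with foot $\xi=x-tf'(p)$. The feet are monotone in $x$, and minimality gives $v(\xi-)\le p\le v(\xi+)$. If $\sigma<\infty$, then $v$ has no upward jumps in $(-r,r)$. So $v$ is continuous at each foot in this interval, with value $p$.

(a) For $x_1<x_2$ with values $p_1<p_2$ we have

$$p_2-p_1\le\sigma(\xi_2-\xi_1)\le\sigma\big(x_2-x_1-\alpha(p_2-p_1)\big).$$

For $\sigma=\infty$ use $\xi_1\le\xi_2$ instead.

(b) The point $x_0$ is not a foot. Thus the extreme feet of the forward generalized characteristic $x(t)$ from $x_0$ satisfy $\xi_-<x_0<\xi_+$, and both lie within distance $L$ of $x_0$. The corresponding values satisfy

$$p_--p_+\ge J'-\sigma(\xi_+-\xi_-)\ge J'-\sigma\beta(p_--p_+).$$

□

For an integer $m\ge1$ we follow the diagonal $u_j=w_j^{m+j}$. By (10),

$$u_{j+1}=(Fu_j)(\cdot+s)+g_j,\qquad g_j=(z_{j+1}^{m+j}-z_j^{m+j})(\cdot+s). \tag{16}$$

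The function $g_j$ is Lipschitz, and (3) bounds $g_j'$ pointwise in terms of the corresponding $w$ and $z$.

**Lemma 11.** *For every $K\ge1$ there is $c>0$ with the following property. For all large $N$ and at least $N/2$ integers $m\in[1,N-K-1]$, the function $w_K^{m+K}$ has a downward jump of at least $c$ in $|x|\le LK$, and $D_K^{m+K}\ge c$ for all $R\ge R_0$.*

*Proof.* Let $\|v\|_*=\operatorname{ess\,sup}|v(x)|/(1+|x|)$. We have $\|z\|_*\le\int_0^1|z|\,dx+\|z_x\|_2$. So (11) and (15) with $R=R_0$ give $\langle\|z_j\|_*\rangle\le C_j$. By (10) and the finite speed of propagation,

$$\|w_{j+1}^{n+1}\|_*\le(1+L)\big(\|w_j^n\|_*+\|z_j^n\|_*+\|z_{j+1}^n\|_*\big).$$

Hence also $\langle\|w_j\|_*\rangle\le C_j$. By Markov's inequality, all but $N/4$ of the admissible $m$ satisfy

$$\|w_j^n\|_*+\|z_j^n\|_*\le C_K\qquad\text{for }j\le K,\ m\le n\le m+K.$$

For such $m$, the functions $u_j$ and $g_j'$ are bounded on $|x|\le L(2K+1)$, uniformly in $N$. The function $u_0$ has a jump of at least $J$ at $0$, and $u_0'\le C$ by (6).

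Apply Lemma 10 and (16) successively on the intervals $|x|\le L(2K+1-j)$. This gives a uniform upper bound for $u_j'$, and a jump of uniformly positive size in $|x|\le Lj$, for all $j\le K$.

A last application of Lemma 10(b) gives such a shock in $S_tu_K$. It dissipates $H$ at a rate of at least $\alpha^2(p_--p_+)^3/12$, where $\alpha>0$ bounds $f''$ from below on the relevant range. This bounds $D(u_K)$ from below. □

### 5.4 Proof of Theorem 7

*Proof of (a).* Suppose that $\lambda_k,\lambda_{k+1}\le R^{-2}$, with $R\ge R_0$ and $N\ge R^6$. Then (12), for the indices $k-1$ and $k$, together with (15) gives $\langle B_k\rangle+\langle B_{k+1}\rangle\le C_k$.

By (13) with $\eta=R^{-1/2}$ we get $p_k+p_{k+1}\le C_kR^{-1/2}$. A second use of (12), with Lemma 9, yields

$$\langle D_k\rangle\le C_kR^{-1/2}.$$

For a sufficiently large $R=R(k)$ this contradicts Lemma 11. So the first inequality holds with $c_k=R(k)^{-2}$.

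The $L^1$-contractivity of $F$ gives $\|y_k^N-y(T)\|_1\le r_k$. In the original variables,

$$y_{k+1}^{n+1}-y_k^{n+1}=Gy_{k+1}^n-Gy_k^n-(y_k^{n+1}-Fy_k^n),$$

so $\|y_{k+1}^N-y_k^N\|_1\le r_k$. Hence $\max\{e_k,e_{k+1}\}\le r_k$.

Finally, $e_1\to0$ by Corollary 6. For $\gamma<c_1$ we therefore have $\liminf e_2\ge c_1-\gamma>0$. By Theorem 3(b), every limit of $y_{2,h}$ is a weak solution different from $y$. □

*Proof of (b).* Suppose that $\lambda_k\le C_0k^{-16}$ for $1\le k\le K+1$. We shall choose a threshold $K_0$, then $K$, then $N$. The constants $C$ may depend on $C_0$, but not on $K_0$, $K$ or $N$.

*Step 1: averaged bounds.* For $N$ large, the last term of (14) is at most $1/R$ for all $k\le K$ and $R\le R_0K^8$. Iterating (14) gives

$$\langle A_k+B_k\rangle\le CRk^{-16}+C/R,\qquad1\le k\le K.$$

From now on we use $R=R_0k^8$ at level $k$, so that $\langle A_k+B_k\rangle\le Ck^{-8}$. Since $\sum k^{13/2-8}<\infty$, Markov's inequality shows that all but $N/4$ of the integers $m\in[2,N-K-1]$ satisfy

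$$A_k^{m+k-i}+B_k^{m+k-i}\le Ck^{-13/2}\qquad(1\le k\le K,\ 0\le i\le3). \tag{17}$$

For large $N$ we can fix such an $m$ for which the conclusion of Lemma 11 also holds at level $K_0$.

*Step 2: pointwise bounds.* Let $k$ be large, and let $p$ be a value of $Fw$ in $|x|\le k^3$. For $1/2\le t<1$, Oleinik's inequality gives $|H'(S_tw)|\ge|H'(p)|/2$ on an interval of length $|H'(p)|/4$ adjacent to the backward characteristic. Since $H\ge c(H')^2$ and $\chi\ge1/2$ in this region, we get $A(w)\ge c|H'(p)|^3$. Moreover, $|H'(p)|\ge c\min\{1,|p|\}$.

Also $\int_I|Gw|\le CB(w)^{1/2}$ for unit intervals $I$ in this region, provided $B(w)\le1$. Thus (17) bounds $\sup|Fw_k^n|$ and $\int_I|z_k^n|$ by $Ck^{-13/6}$, for $n=m+k-i$ and $0\le i\le3$.

By (10), the same bound holds for $\int_I|w_k^n|$ when $i\le2$. By (3) it then holds for $\sup|z_k^n|$. A second use of (10) bounds $\sup|w_k^n|$ for $i\le1$. Each step shrinks the region slightly. For $K_0$ large we arrive at

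$$|w_k^n|+|z_k^n|\le Ck^{-13/6}\quad\text{on }|x|\le k^2,\qquad n\in\{m+k-1,m+k\},\quad K_0/4\le k\le K. \tag{18}$$

*Step 3: the jump survives.* Let $K_0\le k\le K$ and $j_0=\lceil k/4\rceil$. For $j_0\le j<k$ we apply Lemma 10(a) and (16) on $|x|\le L(2k+1-j)$, starting with $\sigma=\infty$. On these intervals $|g_j'|\le Cj^{-13/6}$ by (18).

The map $\sigma\mapsto\sigma/(1+\alpha\sigma)$ is increasing and $1$-Lipschitz on $[0,\infty)$. Therefore

$$u_k'\le\sigma_k:=\frac1{\alpha(k-j_0)}+Ck^{-7/6}\qquad\text{on }|x|\le L(k+1).$$

By (18), we can take $\alpha$ and $\beta$ arbitrarily close to $f''(0)$ when $K_0$ is large. Fix $K_0$ such that $\beta\sigma_k\le3/(2k)$ for all $k\ge K_0$.

By Lemmas 10(b) and 11, $u_K$ has a jump in $|x|\le LK$ of size at least

$$c\prod_{k=K_0}^{K-1}\Big(1+\frac3{2k}\Big)^{-1}\ge c'K^{-3/2},$$

with $c'>0$ independent of $K$ and $N$. By (18), this jump is at most $CK^{-13/6}$. For large $K$ this is a contradiction. □

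## 6 The cold start for a nonconvex flux

Without convexity no old state is needed. The coarse solution converges to the entropy solution [3], but its layer at a contact discontinuity can play the role of the old shock.

Let $H_0\in C^2(\mathbb R)$ be nonnegative and vanish exactly at $0$ and $1$. Assume that $|H_0'|\le1$, that $H_0''$ is bounded, and that $\liminf_{|y|\to\infty}H_0(y)/|y|>0$. A small multiple of $y^2(1-y)^2(1+y^2)^{-3/2}$ is an example.

**Theorem 12.** *Let $f(y)=y+\kappa H_0(y)$, $T=1$ and $v_0=\mathbf 1_{\{x>0\}}$, so that the entropy solution is $y=\mathbf 1_{\{x>t\}}$. For every sufficiently small $\kappa>0$, Algorithm 2.1 with the cold start satisfies*

$$\liminf_{N\to\infty}\int_{-\infty}^1(y(1)-y_2^N)\,dx>0.$$

*In particular, every limit of $y_{2,h}$ is a weak solution that violates the entropy condition.*

*Proof.* We use the notation of section 5.2 with $s=1$, $H=\kappa H_0$ and $V_0=x_+$. The integral in the theorem is $e_2=-Y_2^N(1)$. For $\kappa\le1/2$ we may take $a=1/2$ and $L=3/2$, so the constant in (11) is independent of $\kappa$.

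*Step 1: the coarse layer.* The functions $w^n=w_1^n$ do not depend on $N$. They increase from $0$ to $1$ and are continuous for $n\ge1$. Write $W^n=W_1^n$.

The map $V\mapsto(GV)(\cdot+1)$ fixes the functions $0$ and $x$. Thus $W^1\ge x_+=W^0$, and $W^{n+1}\ge W^n$ by Lemma 1. We have $\Lambda_1^n=\int\Omega\,(z_1^n)_x\,dx\le1/2$. So Lemma 8 with $k=0$ and $R\to\infty$ gives

$$\int(W^{n+1}-W^n)\,dx+\int H(w^{n+1})\,dx\le\tfrac12. \tag{19}$$

Consequently, for $0<\eta<1/3$, the interval $\{\eta\le w^n\le1-\eta\}$ has length at most some $\ell_\eta$ independent of $n$.

The function $U^n=W^n-x_+\ge0$ is $1$-Lipschitz and has integral at most $n/2$. On at least one of the half-lines $\pm x>\ell_\eta$ its slope is at most $\eta$ in modulus. Hence $U^n(0)\le\ell_\eta+\sqrt{\eta n}$. Since $\eta$ is arbitrary, $U^n(0)=o(\sqrt n)$.

For $0<p<1$, the numbers $m_n(p)=\min_x(W^n(x)-px)$ increase with $n$ and lie in $[0,U^n(0)]$. Define

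$$\xi_n=3\big(m_{n+1}(1/3)-m_{n+1}(2/3)\big).$$

This point lies between the two minimizers, so $1/3\le w^{n+1}(\xi_n)\le2/3$. By the monotonicity of $m_n$,

$$|\xi_N|+\sum_{n<N}|\xi_{n+1}-\xi_n|=o(\sqrt N). \tag{20}$$

At step $n$ we now apply Lemma 8 with $k=1$ and the weight $\chi_n=\chi(\cdot-\xi_n)$.

*Step 2: terms of the first iterate.* Since the layer has bounded width, $\Lambda_1^n\ge1/2-2\eta$ for all $n$ once $R$ is large.

The function $(S_tw^n)(\cdot+t)$ solves the conservation law with flux $H$. Its $L^1$-distance from $w^n$ is therefore at most $\kappa t$, and

$$A_1^n\ge\int\chi_nH(w^n)\,dx-\kappa^2.$$

On the other hand, $B_1^n=\int\chi_n(x+1)H(w^{n+1})\,dx$. By (19) and (20), as $N\to\infty$,

$$\langle A_1-B_1\rangle\ge-\kappa^2-1/R-o(1).$$

*Step 3: terms of the second iterate.* Let $\phi$ be smooth and nondecreasing, with $\phi=0$ below $1/3$ and $\phi=1$ above $2/3$. Then $|y-\phi(y)|\le\eta+C_{\eta,\kappa}H(y)$. Since $\int|\Omega'|\le1$ and $|\Omega'|\le C\chi_n/R$, we have for large $R$

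$$\Lambda_2^n\le Q^n+\eta+\tfrac12B_2^n,\qquad Q^n=-\int\Omega'\phi(z_2^n)\,dx=\int\Omega\,\phi'(z_2^n)(z_2^n)_x\,dx.$$

Because $\int\Omega'=0$, we have $Q^n\le1/2$. Also $\phi'\le C\sqrt{H_0}$. As in the argument of Modica and Mortola [17], Cauchy–Schwarz and (11) give

$$\langle Q\rangle\le C_*\big(\langle B_2\rangle/\kappa\big)^{1/2},$$

with $C_*$ independent of $\kappa,\eta,R,N$. Distinguishing whether this bound exceeds $1/4$, we find

$$\tfrac12\langle B_2\rangle+\tfrac12-\langle Q\rangle\ge\min\Big\{\frac14,\frac{\kappa}{32C_*^2}\Big\}\ge3\kappa^2$$

for small $\kappa$.

*Step 4: conclusion.* Fix such a $\kappa$, then a small $\eta$, then a large $R$, with $3\eta+1/R\le\kappa^2$. Lemma 8 gives

$$\Big\langle\int\chi_n(W_2^n-W_2^{n+1})\,dx\Big\rangle\ge\kappa^2-o(1). \tag{21}$$

By (7) and an integration by parts,

$$\Big|\int(\chi_{n+1}-\chi_n)W_2^{n+1}\,dx\Big|\le C|\xi_{n+1}-\xi_n|\,(R+\sqrt{RN}).$$

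By (20) these terms sum to $o(N)$. So the left side of (21) telescopes up to $o(1)$, and by (8) and (20) it equals $\pi Re_2+o(1)$. Hence $\liminf e_2\ge\kappa^2/(\pi R)$. Theorem 3(b) gives the last assertion. □

## 7 Conclusions

For one-directional scalar flows with a backward Euler coarse propagator, each parareal iterate is stable uniformly in $N$ and has only weak solutions as limits. It need not inherit the entropy condition from its propagators. In particular, a shock removed by a control step can persist in the warm-started iteration and produce errors that no refinement of the time decomposition removes.

This does not contradict the convergence theorem of [24], which assumes a differentiable state equation. It shows that, at shocks, the number of inner iterations needed for a given residual can be much larger than geometric convergence would suggest. For strictly convex fluxes, Algorithm 4.1 restores the consistency of every iterate. We do not claim that it converges geometrically in $k$.

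Several questions remain. The exponents $16$ and $1/4$ are not claimed to be sharp. We have not decided whether every iterate $k\ge2$ fails in Example 1, or whether the unlimited cold start can fail for a convex flux and $k\ge3$. Burgers' flux is covered only after modification outside a compact interval of positive states. Systems, space discretizations and the adjoint iteration are not treated.
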